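# THE RANGE OF THE STEP LENGTH IN AN LQP METHOD FOR CO-COERCIVE NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic-quadratic proximal method of Bnouhachem and Qin is analysed for relaxation factors $\gamma<2$, but it is tested with the factor $3.35$ and with a damped Newton predictor in place of the exact one. We study how large $\gamma$ can be when the mapping is $c$-co-coercive and the proximal parameters are bounded away from zero and at most $\lambda c$. For the Newton predictor with sufficiently small damping $\rho$, we find an explicit $\Gamma$ such that the method converges for $\gamma<(1+\tau)\Gamma$ and can fail for every $\gamma>\Gamma/(1-\tau)$, where $\tau$ is the averaging weight of the corrector. For the published parameters and $\lambda=1$, the critical factor lies between $3.696$ and $3.697$. For the exact predictor it lies between $3.41$ and $3.77$. We also show that, for all $\gamma>0$ and $0<\rho<1$, the Newton version fails on a smooth convex program in three variables when $\lambda$ is large. For fixed $\gamma<2$, the critical $\lambda$ has exact order $\rho^{-2}$ as $\rho\to0$.

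**Keywords.** Nonlinear complementarity problems; Co-coercive operators; Interior proximal methods; Relaxation factor.

## 1. INTRODUCTION

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Throughout, $F$ is co-coercive and the solution set $\Omega^*$ is nonempty. This covers the minimization over $\mathbb R^n_+$ of a convex function with Lipschitz gradient.

The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [1] replaces (1.1) by a sequence of nonlinear equations with positive solutions. He, Liao and Yuan [8] and Bnouhachem [3] solve these equations approximately and then make an explicit correction. The length of the correction follows the rule of the projection and contraction methods [5, 7, 10]: one maximizes a quadratic lower bound on the progress and multiplies the maximizer by a factor $\gamma\in(0,2)$.

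Bnouhachem and Qin [4] weakened the accuracy criterion and enlarged the factor to $\gamma+\delta_k$, with $\sum\delta_k<\infty$. Their proof needs $\gamma<2$ and uses the exact solution of the prediction equation. Their experiments use $\gamma+\delta_k=3.35$ and a single damped Newton step, and they report large savings. This raises two questions. How far can the factor be enlarged? Is the Newton predictor safe?

We study both questions for $c$-co-coercive mappings, with proximal parameters bounded away from zero and at most $\lambda c$. Let $\mu$ be the logarithmic weight, $\rho$ the damping of the predictor and $\tau$ the averaging weight of the corrector.

- For the Newton predictor, the critical factor lies between $(1+\tau)\Gamma_\rho$ and $\Gamma_\rho/(1-\tau)$, provided that $\rho\Gamma_\rho\le8\mu/\lambda$ (Theorems 3.1 and 4.1). The number $\Gamma_\rho$ is defined in (3.5). In the parameter range of Remark 3.2,
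$$\Gamma_0=2\left(\sqrt{\mu/\lambda}+\sqrt{1+\mu/\lambda}\right)^2 .$$
- For the exact predictor we obtain a wider pair of bounds (Theorems 3.2 and 4.1). With the parameters of [4] and either predictor, the factor $3.35$ is safe for $\lambda=1$ and unsafe for $\lambda=2$.
- For the Newton predictor with $\rho>0$, every $\gamma>0$ fails once $\lambda$ is large enough (Theorem 4.2). The convergence theorem of [4] therefore does not carry over to the implemented method. For fixed $\gamma<2$ and $\rho\to0$, failure begins at $\lambda$ of order $\rho^{-2}$ (Corollary 4.1).

Co-coercivity has been used before to design step sizes for projection methods; see, e.g., [11]. Here the step size rule is left unchanged, and we know of no earlier bounds of this kind for it. Two ingredients come from earlier work. Our Lyapunov function contains a term $\langle F(x^*),x\rangle$, a device used, for example, by Malitsky [9]. The factor $1+\tau$ is the gain from averaging that appears in the theory of products of relaxed cutters [6].

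## 2. PRELIMINARIES

This section collects the elementary facts that we need. We write $P$ for the Euclidean projection onto $\mathbb R^n_+$ and $t_+=\max\{t,0\}$. Minima, positive parts and logarithms of vectors are taken componentwise.

**Definition 2.1.** Let $c>0$. The mapping $F$ is *$c$-co-coercive* if
$$\langle F(x)-F(y),x-y\rangle\ge c\|F(x)-F(y)\|^2\qquad\forall x,y\in\mathbb R^n_+ .$$

Such a mapping is monotone and $1/c$-Lipschitz on $\mathbb R^n_+$.

**Lemma 2.1.** [2] *If $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, then $\nabla f$ is $1/L$-co-coercive.*

**Lemma 2.2.** *Let $x,y\ge0$, $g\in\mathbb R^n$, $a>0$, $p=P[x-ag]$ and $w=x-p$. Then $w\le x$, $a\langle g,w\rangle\ge\|w\|^2$ and*
$$\|x-y\|^2-\|p-y\|^2\ge\|w\|^2+2a\langle g,p-y\rangle. \tag{2.1}$$

*Proof.* The first claim holds because $p\ge0$. The projection satisfies $\langle w-ag,p-y\rangle\ge0$ for every $y\ge0$. Taking $y=x$ gives the second claim. The third follows because the left side of (2.1) equals $\|w\|^2+2\langle w,p-y\rangle$. ∎

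**Lemma 2.3.** *Let $\psi(t)=t-1-\log t$ for $t>0$. Then $0\le t\psi(t)\le(1-t)^2$. Moreover, $t\psi(t)\le\frac12(1-t)^2$ for $t\le1$, and $\psi(t)\le t-1$ for $t\ge1$.*

*Proof.* These are rearrangements of $1-1/t\le\log t\le t-1$, of $\log t\ge\frac12(t-1/t)$ for $t\le1$, and of $\log t\ge0$ for $t\ge1$. ∎

## 3. THE ITERATIVE METHOD AND CONVERGENCE RESULTS

Fix $\mu,\eta,\tau\in(0,1)$ and $\rho\in[0,1)$. Given $x^k>0$, the method of [4] proceeds as follows.

**Prediction step:** Compute either the *exact predictor*, which is the positive solution of
$$\beta_kF(x^k)+\tilde x^k-x^k+\mu\,\mathrm{diag}(x^k)\log\frac{\tilde x^k}{x^k}=0, \tag{E}$$
or the *Newton predictor* [4, Remark 3.1]
$$\tilde x^k=\rho x^k+(1-\rho)P\Big[x^k-\frac{\beta_k}{1+\mu}F(x^k)\Big]. \tag{N}$$
Here $\beta_k>0$ is chosen so that $u^k=x^k-\tilde x^k$ and $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$ satisfy
$$|\langle u^k,\xi^k\rangle|\le\eta\|u^k\|^2. \tag{3.1}$$
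If $u^k=0$, then $x^k\in\Omega^*$ and the method stops. We count this as convergence.

**Correction step:** With a relaxation factor $\gamma_k>0$, set
$$x^{k+1}=\tau x^k+(1-\tau)P\Big[x^k-\frac{a_k\beta_k}{1+\mu}F(\tilde x^k)\Big], \tag{3.2}$$
where
$$a_k=\gamma_k\frac{\varphi_k}{\|d^k\|^2},\qquad \varphi_k=\frac{\|u^k\|^2+\langle u^k,\xi^k\rangle}{1+\mu},\qquad d^k=u^k+\frac{\xi^k}{1+\mu}. \tag{3.3}$$

**Definition 3.1.** For a given predictor, $\gamma>0$ is *admissible at level $\lambda>0$* if $\{x^k\}$ converges to a point of $\Omega^*$ for every $n$, every $c$-co-coercive $F$ with $\Omega^*\neq\emptyset$, every $x^0>0$, all $\gamma_k\to\gamma$, and all $\beta_k$ satisfying (3.1) and
$$0<\inf_k\beta_k\le\sup_k\beta_k\le\lambda c. \tag{3.4}$$

**Remark 3.1.** The definition includes the factors $\gamma_k=\gamma+\delta_k$ of [4], but it requires only $\delta_k\to0$. Every $\beta_k\le\eta c$ satisfies (3.1), so (3.1) and (3.4) can always be met.

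For the rest of this section, $F$ is $c$-co-coercive and (3.4) holds. Put
$$\sigma=1+\tau,\quad \kappa=\frac{\mu}{1+\mu},\quad \nu=\frac{\rho}{1-\rho},\quad C=\frac{1+\mu}{\lambda},\quad z=C\kappa=\frac\mu\lambda,\quad m_0=1-\frac{\min\{\eta,\lambda\}}{1+\mu}.$$
Note that $m_0>\kappa$. Define
$$\Gamma_\rho=\min_{m_0\le m\le1}G(m),\qquad G(m)=\frac{2m^2}{m-\kappa}\Big(C+\frac1{m+\nu}\Big). \tag{3.5}$$

**Remark 3.2.** For $\rho=0$ we have $G(\kappa+v)=2+4z+2Cv+2\kappa(1+z)/v$. Hence
$$\Gamma_0\ge2+4z+4\sqrt{z(1+z)}=2\left(\sqrt z+\sqrt{1+z}\right)^2,$$
with equality when $1-\min\{\eta,\lambda\}\le\sqrt{\mu(\mu+\lambda)}\le1$.

When we consider one iteration, we drop the index $k$, except on $\gamma_k$, and write $x^+=x^{k+1}$. We also set
$$s=\frac{\beta}{1+\mu},\qquad g=sF(\tilde x),\qquad p=P[x-ag],\qquad w=x-p,\qquad m=\frac{\langle u,d\rangle}{\|u\|^2}.$$
Then $x^+=x-(1-\tau)w$, $p-\tilde x=u-w$, $g-d=sF(x)-u$ and $\varphi=\langle u,d\rangle-\kappa\|u\|^2$.

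**Lemma 3.1.** *The following hold at each iteration.*

(i) *We have $m_0\le m\le1$, $\varphi=(m-\kappa)\|u\|^2$, $\|d\|\ge m\|u\|$ and*
$$\frac{\gamma_k(m_0-\kappa)}{(1+1/C)^2}\le a\le\frac{\gamma_k}{4\kappa}.$$

(ii) *For* (N), *let $b=d+\nu u$ and $r=g-b$. Then $r\ge0$, and $r_i>0$ implies $\tilde x_i=\rho x_i$. Moreover, $\langle b,u\rangle=(m+\nu)\|u\|^2$ and $\|b\|\le\frac{m+\nu}{m}\|d\|$.*

(iii) *For* (E), *let $r=g-d$. Then $r\ge0$ and $r_i\tilde x_i\le\kappa u_i^2$. If $u_i\ge0$, then $r_i\tilde x_i\le\kappa u_i^2/2$. If $u_i\le0$, then $r_i\le-\kappa u_i$.*

*Proof.* Monotonicity, Lipschitz continuity and (3.1) give $0\le-\langle u,\xi\rangle\le\min\{\eta,\lambda\}\|u\|^2$. This yields the bounds on $m$, and the Cauchy–Schwarz inequality yields $\|d\|\ge m\|u\|$. The bounds on $a$ follow from $\|d\|\le(1+1/C)\|u\|$ and $\|d\|^2-4\kappa\varphi=\|d-2\kappa u\|^2\ge0$.

For (N) we have $(1+\nu)u=\min\{x,sF(x)\}$, so $r=(sF(x)-x)_+$. Together with $\|u\|\le\|d\|/m$, this gives (ii).

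Equation (E) can be written as $r_i=sF_i(x)-u_i=\kappa x_i\psi(\tilde x_i/x_i)$. So (iii) follows from Lemma 2.3. ∎

The next lemma is the main estimate. It uses co-coercivity even when $F$ does not vanish at the solution, and its Lyapunov function depends on neither $\beta_k$ nor $a_k$.

**Lemma 3.2.** *Let $y\in\Omega^*$ and*
$$V_y(x)=\|x-y\|^2+4\sigma c\langle F(y),x\rangle,\qquad \omega=\Big(1-\frac{2\sigma c}{sa}\Big)_+,\qquad B=\Big(\frac a\sigma-2C\Big)_+ .$$
*Then, for every $b\in\mathbb R^n$,*
$$\frac{V_y(x)-V_y(x^+)}{(1-\tau)a}\ge2\langle b,u\rangle-B\|b\|^2+2\langle g-b,u-\omega w\rangle. \tag{3.6}$$

*Proof.* Let $h=sF(y)$, $C'=c/s\ge C$ and $D=(V_y(x)-V_y(x^+))/(1-\tau)$. Expanding the squares and using (2.1), we get
$$\begin{aligned}
D&=\|x-y\|^2-\|p-y\|^2+\tau\|w\|^2+4\sigma C'\langle h,w\rangle\\
&\ge\sigma\|w\|^2+2a\langle g,u-w\rangle+2a\langle g,\tilde x-y\rangle+4\sigma C'\langle h,w\rangle .
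\end{aligned}$$
Since $h\ge0$ and $\langle h,y\rangle=0$, co-coercivity gives $\langle g,\tilde x-y\rangle\ge C'\|g-h\|^2$. Completing a square gives
$$2aC'\|g-h\|^2+4\sigma C'\langle h,w\rangle\ge4\sigma C'\langle g,w\rangle-\frac{2\sigma^2C'}{a}\|w\|^2 .$$
Therefore
$$D\ge2a\langle g,u\rangle-\Big(1-\frac{2\sigma C'}{a}\Big)\big(2a\langle g,w\rangle-\sigma\|w\|^2\big).$$
The last bracket is nonnegative by Lemma 2.2, because $\sigma<2$. We may thus replace $1-2\sigma C'/a$ by $\omega$, which gives
$$D\ge2a\langle b,u\rangle-\omega\big(2a\langle b,w\rangle-\sigma\|w\|^2\big)+2a\langle g-b,u-\omega w\rangle .$$
Finally, $2a\langle b,w\rangle-\sigma\|w\|^2\le a^2\|b\|^2/\sigma$ and $\omega a/\sigma\le B$. ∎

**Lemma 3.3.** *Let $\gamma_k\to\gamma>0$, $K\ge0$ and $W_y(x)=\|x-y\|^2+K\langle F(y),x\rangle$. Suppose that, for some $\varepsilon>0$, all $y\in\Omega^*$ and all large $k$,*
$$W_y(x^{k+1})\le W_y(x^k)-\varepsilon a_k\|u^k\|^2 .$$
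*Then $\{x^k\}$ converges to a point of $\Omega^*$.*

*Proof.* We have $W_y(x^k)\ge\|x^k-y\|^2$, and $\inf a_k>0$ by Lemma 3.1(i). Hence $\{x^k\}$ is bounded and $u^k\to0$. Along a subsequence, $x^k\to\bar x\ge0$ and $\beta_k/(1+\mu)\to\bar s>0$.

For (N), the limit satisfies $\min\{\bar x,\bar sF(\bar x)\}=0$. For (E), Lemma 3.1(iii) gives $F(\bar x)\ge0$ and $\langle F(\bar x),\bar x\rangle=0$. In both cases $\bar x\in\Omega^*$.

The sequence $W_{\bar x}(x^k)$ is eventually nonincreasing and tends to zero along the subsequence. It therefore tends to zero, and $x^k\to\bar x$. ∎

We can now prove convergence with enlarged steps, beginning with the Newton predictor.

**Theorem 3.1.** *Suppose that $\rho\Gamma_\rho\le8\mu/\lambda$. For the predictor* (N), *every $\gamma$ with $0<\gamma<(1+\tau)\Gamma_\rho$ is admissible at level $\lambda$.*

*Proof.* Choose $\vartheta\in(0,1)$ with $\gamma_k\le\vartheta\sigma\Gamma_\rho$ for all large $k$, and consider such a $k$. By Lemma 3.1(i),
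$$\frac{2\sigma c}{sa}\ge\frac{8\sigma z}{\gamma_k}\ge\rho,$$
so $\omega\le1-\rho$. Take $b=d+\nu u$ in (3.6). If $r_i>0$, then $u_i-\omega w_i\ge(1-\rho-\omega)x_i\ge0$. Hence the last term of (3.6) is nonnegative.

By Lemma 3.1 and the inequality $\gamma_k/\sigma\le\vartheta G(m)$,
$$B\|b\|^2\le\Big(\frac{\gamma_k}{\sigma}(m-\kappa)-2Cm^2\Big)_+\frac{(m+\nu)^2}{m^2}\|u\|^2\le2\vartheta(m+\nu)\|u\|^2 .$$
The right side of (3.6) is thus at least $2(1-\vartheta)m_0\|u\|^2$, and Lemma 3.3 applies. ∎

For the exact predictor, the last term of (3.6) can be negative, so we choose $b$ coordinate by coordinate.

**Theorem 3.2.** *Let $\Gamma_E=2+4z+\sqrt{8z+16z^2}$, where $z=\mu/\lambda$. For the predictor* (E), *every $\gamma$ with $0<\gamma<(1+\tau)\Gamma_E$ is admissible at level $\lambda$.*

*Proof.* Put $\phi_i=u_id_i-\kappa u_i^2$, so that $\varphi=\sum_i\phi_i$. In (3.6), take $b_i=g_i$ if $u_i<0$ and $\phi_i>0$, and take $b_i=d_i$ otherwise. Let $T_i$ be the contribution of coordinate $i$ to the right side.

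For the choice $b_i=d_i$, we use $u_i-\omega w_i\ge u_i-x_i=-\tilde x_i$. Lemma 3.1(iii) gives
$$T_i\ge2u_id_i-Bd_i^2-2r_i\tilde x_i\ge2\phi_i-Bd_i^2,$$
and we may add $\kappa u_i^2$ to the last expression when $u_i\ge0$.

For the choice $b_i=g_i$, the term $T_i=2g_iu_i-Bg_i^2$ is concave in $g_i$, and $g_i\in[d_i,d_i-\kappa u_i]$. Evaluating it at the two endpoints gives
$$T_i\ge2\phi_i-Bd_i^2+\min\{2\kappa u_i^2,\,2\kappa B\phi_i\}.$$

Consequently $\sum_iT_i\ge\Psi(B)$, where
$$\Psi(\theta)=2\varphi-\theta\|d\|^2+\kappa\sum_{i:\,\phi_i>0}\min\{u_i^2,2\theta\phi_i\}.$$
The function $\Psi$ is concave on $[0,\infty)$, and $\Psi(0)=2\varphi$.

Let $B_0=(\Gamma_E\varphi/\|d\|^2-2C)_+$. We claim that $\Psi(B_0)\ge0$. This is clear if $B_0\|d\|^2\le2\varphi$. Otherwise put $e=\Gamma_E-2$, which satisfies $e^2=8z(1+e)$. Then $e\varphi>2C\|d\|^2$, so $B_0>2\varphi/\|d\|^2>4C/e$. Moreover,
$$\Psi(B_0)=\sum_i(2Cd_i^2-e\phi_i)+\kappa\sum_{i:\,\phi_i>0}\min\{u_i^2,2B_0\phi_i\}.$$
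Coordinates with $\phi_i\le0$ contribute a nonnegative amount. If $\phi_i>0$, then
$$2Cd_i^2-e\phi_i+\kappa u_i^2=2Cd_i^2-eu_id_i+\kappa(1+e)u_i^2\ge0,$$
because the discriminant vanishes. Since $d_i^2\ge4\kappa\phi_i$, we also have
$$2Cd_i^2-e\phi_i+2\kappa B_0\phi_i\ge\Big(8z-e+\frac{8z}e\Big)\phi_i=0 .$$
This proves the claim.

Choose $\vartheta\in(0,1)$ with $\gamma_k\le\vartheta\sigma\Gamma_E$ for all large $k$. For such $k$ we have $B\le\vartheta B_0$, and concavity gives
$$\Psi(B)\ge2(1-\vartheta)\varphi\ge2(1-\vartheta)(m_0-\kappa)\|u\|^2 .$$
Lemma 3.3 completes the proof. ∎

For small $\rho$, Theorem 3.1 covers levels up to order $1/\rho$. For $\gamma<2$ one can go much further.

**Theorem 3.3.** *Suppose that $\nu\le\kappa$, $0<\gamma<2$ and $\nu^2\lambda<2(2-\gamma)(1+\mu-\eta)$. Then $\gamma$ is admissible at level $\lambda$ for the predictor* (N).

*Proof.* Let $y\in\Omega^*$ and $h=sF(y)$, and let $b,r$ be as in Lemma 3.1(ii). Put $v_i=(\tilde x_i-p_i)_+$ if $r_i>0$, and $v_i=0$ otherwise. Then
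$$0\le v\le\tilde x,\qquad\|v\|\le\nu\|u\|,\qquad\langle r,p-\tilde x+v\rangle\ge0 .$$
Also $\|w-v\|\le\|w\|$, since $w_i-v_i=u_i\ge0$ whenever $v_i>0$. Using co-coercivity in the first line and $g=b+r$ in the second, we obtain
$$\begin{aligned}
\langle g,\tilde x-v-y\rangle&\ge C\|g-h\|^2-\langle g-h,v\rangle+\langle h,\tilde x-v\rangle\ge-\frac{\nu^2}{4C}\|u\|^2,\\
\langle g,p-\tilde x+v\rangle&\ge\langle b,u\rangle-\langle b,w-v\rangle .
\end{aligned}$$
We add these inequalities, insert the sum in (2.1) and complete the square in $w-v$. This gives
$$\|x-y\|^2-\|p-y\|^2\ge a\Big(2\langle b,u\rangle-a\|b\|^2-\frac{\nu^2}{2C}\|u\|^2\Big).$$
Since $\nu\le\kappa$, we have $(m-\kappa)(m+\nu)\le m^2$. Lemma 3.1 then gives $a\|b\|^2\le\gamma_k(m+\nu)\|u\|^2$. By convexity of the squared norm, for large $k$,
$$\|x-y\|^2-\|x^+-y\|^2\ge(1-\tau)a\,\frac{2(2-\gamma_k)(1+\mu-\eta)-\nu^2\lambda}{2(1+\mu)}\,\|u\|^2 .$$
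Now apply Lemma 3.3 with $K=0$. ∎

## 4. EXAMPLES AND SHARPNESS RESULTS

This section gives two examples that limit any improvement of the preceding theorems. In both, $\beta_k\equiv1+\mu$, so that $s=1$.

We say that $F$ *traps the method at $\gamma$* if there are $\varepsilon>0$ and a nonempty open set of starting points such that, whenever $|\gamma_k-\gamma|\le\varepsilon$ for all $k$,
$$\|\xi^k\|\le\eta\|u^k\|\quad\text{for all }k,\qquad \inf_k\operatorname{dist}(x^k,\Omega^*)>0 .$$
The first condition is stronger than (3.1). Trapping covers both $\gamma_k\equiv\gamma$ and $\gamma_k=\gamma+\delta_k$ with small positive summable $\delta_k$.

**Theorem 4.1.** *Let $\lambda>0$. Suppose that $\gamma>\Gamma_\rho/(1-\tau)$ for the predictor* (N), *or that $\gamma>\Gamma_0/(1-\tau)$ for the predictor* (E). *Then some strongly monotone, $c$-co-coercive $F:\mathbb R\to\mathbb R$ with $\beta_k=\lambda c$ traps the method at $\gamma$. In particular, $\gamma$ is not admissible at level $\lambda$.*

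*Proof.* For (E), set $\nu=0$ throughout. For $m\in(m_0,1)$, let
$$R=R(m)=\frac{(1-\tau)\gamma(m-\kappa)(m+\nu)}{2m^2}.$$
We first choose $m$ so that
$$1+C(m+\nu)<R<\frac{1+\nu}{1-m}. \tag{4.1}$$
The left inequality is equivalent to $(1-\tau)\gamma>G(m)$, so it holds on a nonempty open subset of $(m_0,1)$. The right inequality also defines an open set, and it holds for $m$ near $1$. Since $C(1-m)<1$, the left member of (4.1) is smaller than the right member. The two open sets therefore cover $(m_0,1)$, and by connectedness they intersect.

With such an $m$ and a large $y>0$, define
$$F(y+t)=\operatorname{sgn}(t)\min\big\{|t|/C,\ 1+\nu+(1-m)(|t|-R)\big\}.$$
By the right inequality in (4.1), $F$ is continuous. Its slopes are $1/C$ and $1-m<1/C$. Hence $F$ is strongly monotone and co-coercive with $c=C$, so $\beta_k=\lambda c$. Also $\Omega^*=\{y\}$. By the left inequality in (4.1), the second branch is active for $t$ in a neighbourhood of $[R-1,R]$.

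Consider (N) with $\gamma_k=\gamma$, and let $x=y+t$ with $t$ near $R$. For large $y$, neither projection is active, and
$$u=1+\frac{(1-m)(t-R)}{1+\nu},\qquad d=mu,\qquad g=(m+\nu)u,\qquad a=\frac{\gamma(m-\kappa)}{m^2}.$$
Hence $|\xi|=(1+\mu)(1-m)|u|\le\eta|u|$, and $t^+=x^+-y$ equals $t-2Ru$. Thus $t^+<0$ and
$$|t^+|-R=\Big(\frac{2R(1-m)}{1+\nu}-1\Big)(|t|-R).$$
By symmetry, the same identity holds for $t$ near $-R$. The factor lies in $(-1,1)$ by (4.1). So, for small $\varepsilon_0$, the set $\{t:\,||t|-R|\le\varepsilon_0\}$ is mapped into its interior. This remains true under uniformly small perturbations of the map, and in particular for $\gamma_k$ near $\gamma$.

For (E), the terms $\tilde x-x$ and $\mu x\log(\tilde x/x)$ have the same sign, so $|u|\le(1+\mu)|F(x)|$. By Lemma 3.1(iii), $0\le F(x)-u\le\kappa u^2/\tilde x$, which tends to zero uniformly on the above set as $y\to\infty$. For large $y$, the iteration is therefore a uniformly small perturbation of the one with (N) and $\rho=0$. The points $x$ and $\tilde x$ still lie on the same branch, so the bound on $\xi$ is unchanged. ∎

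The second example uses the fact that the Newton predictor stops short of the boundary.

**Theorem 4.2.** *Let $\gamma>0$ and $\bar\rho\in(0,1)$. There is $K=K(\gamma,\mu,\eta,\tau,\bar\rho)$ with the following property. For every $\rho\in(0,\bar\rho]$ there is a convex $f:\mathbb R^3\to\mathbb R$ such that $F=\nabla f$ is $c$-co-coercive with $\beta_k\le K\rho^{-2}c$, problem* (1.1) *has a unique solution, and $F$ traps the method with predictor* (N) *at $\gamma$.*

*Proof.* Fix $\rho_0\in[0,\bar\rho]$. By compactness, it suffices to find one $K$ that works for all $\rho>0$ near $\rho_0$.

*The function.* Choose $\ell>0$ so small that $3(1+\mu)\ell\le\eta$ and $J\ell<1$, where
$$\bar a=\frac{\gamma(1-\ell-\kappa)}{(1-\ell)^2},\qquad J=(1-\tau)\bar a\big(1-\ell(1-\rho_0)\big).$$
Set
$$R=\frac{J}{2-J\ell},\qquad U=(1-\rho_0)(1+\ell R),\qquad t_0=-R+\frac{\bar aU}{1+\bar a},\qquad \bar q=\frac{\bar a\ell U}{1+\bar a}.$$
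Let $H$ be the even convex function with $H(0)=0$ and $H'(\theta)=\max\{-1,\min\{1,\theta\}\}$. For a small $\epsilon\in(0,1]$ and large $\Lambda$ and $Y$, all chosen below, write
$$t=x_3-Y,\qquad \zeta=t+\epsilon(x_1-x_2),$$
and define
$$f(x)=(\Lambda+\epsilon\ell t_0)(x_1+x_2)+H\big(\Lambda(x_1-x_2)-t\big)+\frac\ell2\zeta^2 .$$
This function is convex, and its gradient is $(2\Lambda^2+2)$-Lipschitz. If $\Lambda+\epsilon\ell t_0>0$, its only minimizer on $\mathbb R^3_+$ is $(0,0,Y)$. On the region $\Lambda(x_1-x_2)-t\ge1$,
$$F(x)=\big(2\Lambda+\epsilon\ell(t_0+\zeta),\ \ \epsilon\ell(t_0-\zeta),\ \ \ell\zeta-1\big). \tag{4.2}$$

*One iteration.* Assume for the moment that

(a) formula (4.2) holds at $x$ and at $\tilde x$;

(b) $F_1(x)\ge x_1$ and $aF_1(\tilde x)\ge x_1$;

(c) $F_2(x)\ge x_2$ and $F_2(\tilde x)\le0$;

(d) neither projection is active in the third coordinate.

Write $x_i=\epsilon q_i$ for $i=1,2$, and let $v=(\epsilon,-\epsilon,1)$. Then $\tilde x_i=\rho x_i$ for $i=1,2$, and
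$$\tilde t=t+(1-\rho)(1-\ell\zeta),\qquad\tilde\zeta=\tilde t+\rho\epsilon^2(q_1-q_2),$$
$$u=(1-\rho)(\epsilon q_1,\ \epsilon q_2,\ \ell\zeta-1),\qquad d=u-\ell\langle v,u\rangle v .$$
In particular, $\|\xi\|\le3(1+\mu)\ell\|u\|\le\eta\|u\|$. The correction step gives
$$q_1^+=\tau q_1,\qquad q_2^+=q_2+(1-\tau)a\ell(\tilde\zeta-t_0),\qquad t^+=t+(1-\tau)a(1-\ell\tilde\zeta).$$
These formulas define a map $T(q_1,q_2,t)=(q_2^+,q_1^+,-t^+)$ that does not involve $\Lambda$ or $Y$. Near the point $Q=(\bar q,\tau\bar q,-R)$, it depends continuously on its argument and on the parameters $(\epsilon,\rho,\gamma_k)$, including at the value $(0,\rho_0,\gamma)$.

*An invariant set.* At that parameter value, $a=\bar a$, the map $T$ is affine, and $t^+=t+J(1-\ell t)$. At $Q$ we have $\tilde\zeta=U-R$, and substitution gives $T(Q)=Q$. The linear part of $T$ is block triangular, with eigenvalues $\pm\sqrt\tau$ and $J\ell-1$. So $T$ is a contraction in a suitable norm.

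At $Q$ we also have the strict inequalities
$$q_1>q_2>0,\qquad \ell(t_0-\zeta)>q_2,\qquad \tilde\zeta>t_0,\qquad a>\bar a/2. \tag{4.3}$$
Take a small closed ball $S$ about $Q$ in that norm. For all parameters in a neighbourhood of $(0,\rho_0,\gamma)$, we have $T(S)\subset S$, and (4.3) holds on $S$. Fix $\epsilon>0$ accordingly.

*Verification of* (a)–(d). Condition (c) follows from (4.2) and (4.3). Put $\Lambda=K_0/\rho$. Then
$$\Lambda(x_1-x_2)\ge\Lambda(\tilde x_1-\tilde x_2)=K_0\epsilon(q_1-q_2).$$
On $S$, the difference $q_1-q_2$ is bounded away from zero, while $t,\tilde t,\zeta,\tilde\zeta$ and $a$ are bounded. Hence (a), (b) and $\Lambda+\epsilon\ell t_0>0$ hold for a large $K_0$ that does not depend on $\rho$. Condition (d) holds for large $Y$.

The function $f$ is invariant under $(x_1,x_2,t)\mapsto(x_2,x_1,-t)$. For large $Y$, condition (d) also holds on the image of $S$, so the iteration commutes with this symmetry. The iterates therefore alternate between $S$ and its image, and $x_1^k+x_2^k$ stays bounded away from zero.

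Finally, Lemma 2.1 allows $c=1/(2\Lambda^2+2)$. Thus $\beta_k/c\le(1+\mu)(2K_0^2+2)\rho^{-2}$. ∎

Theorems 3.3 and 4.2 together give the following.

**Corollary 4.1.** *Fix $\gamma\in(0,2)$ and $\mu,\eta,\tau\in(0,1)$. Let $\lambda^*(\rho)$ be the supremum of the levels at which $\gamma$ is admissible for* (N). *There are $K_1,K_2>0$ such that $K_1\rho^{-2}\le\lambda^*(\rho)\le K_2\rho^{-2}$ for all sufficiently small $\rho>0$.*

**Example 4.1.** Take the parameters of [4]: $\mu=0.1$, $\eta=0.9$ and $\rho=\tau=0.01$. Since $\Gamma_\rho\le G(1)$, the hypothesis of Theorem 3.1 holds for all $\lambda\le35$. Table 1 evaluates the bounds of Theorems 3.1, 3.2 and 4.1, rounded outwards. Every positive factor below an interval is admissible, and no factor above it is.

TABLE 1. Intervals containing the critical relaxation factor

| $\lambda$ | Newton predictor (N) | Exact predictor (E) |
|---|---|---|
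| 1 | [3.696, 3.697] | [3.413, 3.765] |
| 1.4 | [3.368, 3.369] | [3.124, 3.427] |
| 1.45 | [3.338, 3.339] | [3.098, 3.396] |
| 2 | [3.098, 3.099] | [2.891, 3.148] |
| 5 | [2.645, 2.647] | [2.512, 2.679] |

For the minimization of a convex function with $L$-Lipschitz gradient, the implemented method with factor $3.35$ thus converges whenever a minimizer exists, (3.1) holds, $\inf\beta_k>0$ and $\beta_kL\le1.4$. It can fail in one variable with $\beta_kL=1.45$.

## 5. THE CONCLUSION

For co-coercive problems with moderate $\beta_k/c$, the relaxation factor of the LQP method of [4] can be kept well above $2$ at every iteration. For the Newton predictor, under the condition $\rho\Gamma_\rho\le8\mu/\lambda$, we located the critical factor up to the ratio $1-\tau^2$. We have not closed this gap, nor the wider one for the exact predictor. We also showed that the accuracy criterion alone does not make the Newton predictor safe, however small the factor is. A further restriction is needed, and for $\gamma<2$ and small $\rho$ the best possible bound on $\beta_k/c$ has order $\rho^{-2}$. Since [4] does not report the ratios $\beta_k/c$, our theorems do not certify the individual runs presented there.
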